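\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Global Voltage Regulation of a Fuel Cell/Boost Converter System with Unknown Monotone Polarization Curve: A Saturated PI-PBC Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the averaged model of a fuel cell that feeds a constant resistive load through a boost converter, when the polarization curve is an {\em unknown monotone function}. We show that a feedforward of the input voltage makes this system passive with respect to an output that does not involve the curve. This leads to a state-feedback, proportional-integral passivity-based controller (PI-PBC) that respects the limits of the duty ratio. In place of the curve it uses two duty ratios whose steady-state voltages bracket the setpoint, the larger duty ratio from above. Its adaptive version regulates the voltage exactly {\em for all positive gains and all initial conditions}, with unknown load and parasitic resistance and with no excitation assumption. If the bracket contains a single assignable equilibrium, and the inductance and output capacitance are known, this equilibrium is globally asymptotically stable. It is also locally exponentially stable under a nondegeneracy condition. If those two components are unknown, convergence still holds. For families of curves whose operating points fill the bracket, uniqueness of the equilibrium is necessary for global stabilization by any time-invariant controller. Finally, for strictly feasible boost setpoints, convergence is obtained without knowing a bracket.
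\end{abstract}

\section{Introduction}
\label{sec1}
A proton exchange membrane fuel cell (PEMFC) delivers a low voltage that drops with the load. In vehicles and DC microgrids it is therefore usually followed by a boost converter, whose output has to be held constant. Three difficulties arise in the design of the controller.
\begin{itemize}
\item The converter is bilinear and non-minimum phase, and its duty ratio is bounded.
\item The polarization curve changes with temperature, humidity and age, and its parametric models are approximate.
\item The load and the parasitic resistance are uncertain, and one output voltage generally corresponds to more than one equilibrium.
\end{itemize}

Cisneros {\em et al.} \cite{CIS} applied to this system the proportional-integral passivity-based controller (PI-PBC) of \cite{HER}. With the curve and the resistances known, they proved global convergence for all positive gains \cite[Proposition 1]{CIS}. For unknown resistances they added an Immersion and Invariance (I\&I) estimator \cite{AST} and obtained {\em practical} stability, assuming that the curve is known and that two closed-loop signals are not square integrable \cite[Proposition 3]{CIS}. The closest later work is by Beltr\'an {\em et al.} \cite{BEL}. They take the curve to be a power function with known open-circuit voltage, and estimate its two other parameters using a sensor for the cell current. They prove exponential convergence for known parameters and asymptotic stability for the adaptive loop. The latter result is local, since the estimated equilibrium is only guaranteed to exist near the true parameters. It also requires the high-pass filtered logarithm of the cell current not to be square integrable, which fails whenever this current converges exponentially to a positive value. Neither analysis includes saturation.

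For converters with {\em constant} sources, saturation and parameter errors in the PI-PBC are studied in \cite{ZON}, and an observer-based version is given in \cite{BOB}. Static voltage-feedback laws for the case without parasitic resistance are reviewed in \cite{FAN}. Low-gain integral control \cite{DES,SIM} needs little information on the plant, but it requires a monotone steady-state map and a sufficiently small gain.

Here we keep the guarantee ``for all gains and all initial conditions'' of \cite[Proposition 1]{CIS}, without knowing, parameterizing or estimating the curve. The state is measured, the parameters are constant, and the curve is nonnegative, non-increasing and locally Lipschitz. Our contributions are as follows.
\begin{itemize}
\item Given two duty ratios that bracket the setpoint (Assumption \ref{ass2}), we construct a storage function and a passive output that is independent of the curve (Lemma \ref{lem3}).
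\item Under the same assumption, a saturated adaptive PI-PBC regulates the voltage globally and exactly, with no excitation assumption. With the I\&I estimator of \cite{CIS}, it is globally asymptotically stabilizing if the bracket contains a single equilibrium, and convergence is exponential if that equilibrium is also nondegenerate. This is our main result (Proposition \ref{pro4}).
\item For families of curves whose operating points fill the bracket, no time-invariant controller can do without this uniqueness condition (Proposition \ref{pro2}).
\item For strictly feasible boost setpoints, convergence is retained with no knowledge of the bracket or of any plant parameter (Proposition \ref{pro5}).
\end{itemize}

Several ingredients are classical. Input voltage feedforward for the boost converter was analyzed in steady state in \cite{KAZ}, and a PI-PBC with a precomputed feedforward appears in \cite{TRA}. Our anti-windup is the conditioning technique of \cite{HAN}. The step we believe to be new is the storage function \eqref{S}. It is built from integrals of circuit characteristics, in the spirit of \cite{BRA}, and it accounts for the loop that the feedforward closes through the fuel cell.

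Section \ref{sec2} describes the system. Section \ref{sec3} treats known resistances, and Section \ref{sec4} the adaptive case. Section \ref{sec5} checks the assumptions on the data of \cite{CIS}, and Section \ref{sec6} concludes.

\section{System description}
\label{sec2}
We write $[q]_+:=\max\{q,0\}$, and $\sat_J$ for the projection onto a closed interval $J$. GAS and LES stand for globally asymptotically stable and locally exponentially stable.

\subsection{The PEMFC}
The current of the cell is a static function of its voltage, $i_{fc}=d(v_{fc})$. The following assumption is in force throughout.

\begin{assumption}\label{ass1}
The function $d:\R\to[0,\infty)$ is locally Lipschitz and non-increasing, and $d(0)>0$.
\end{assumption}

An example is the inverse of the Larminie--Dicks curve \cite{LAR} used in \cite{CIS},
\begin{equation}\label{LD}
V_{fc}(i)=c_1-c_2\ln i-c_3i-c_5e^{c_4i},\qquad c_2>0,\quad c_1,c_3,c_4,c_5\ge0,
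\end{equation}
which maps $(0,\infty)$ onto $\R$ and has a negative derivative.

\subsection{The overall system and its assignable equilibria}
Let $x=\col(v_{fc},i_L,v_o)\in\R^3$ collect the cell voltage, the inductor current and the output voltage. The averaged model of \cite[Fact 1]{CIS} is
\begin{subequations}\label{sys}
\begin{align}
C_{fc}\dot x_1&=d(x_1)-x_2,\label{sysa}\\
L\dot x_2&=x_1-\theta_1x_2-ux_3,\label{sysb}\\
C\dot x_3&=-\theta_2x_3+ux_2.\label{sysc}
\end{align}
\end{subequations}
Here $\theta_1=R_p$ is the parasitic resistance, $\theta_2=1/R_L$ is the load conductance, and all five parameters are positive constants. The input $u=1-D$, with $D$ the duty ratio, is restricted to
$$u\in\U:=[u_m,u_M]\subset(0,1].$$
We denote the setpoint by $r:=x_3^\star>0$ and put $\tilde x_3:=x_3-r$. For $s>0$ define
\begin{equation}\label{abp}
a(s):=\frac{\theta_2r}{s},\quad b(s):=rs+\theta_1a(s),\quad p(s):=d(b(s))-a(s),\quad \bar x(s):=\col(b(s),a(s),r).
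\end{equation}

\begin{lemma}\label{lem1}
A state with $x_3=r$ is an equilibrium of \eqref{sys} for the constant input $s>0$ if and only if it equals $\bar x(s)$ and $p(s)=0$. For the curve \eqref{LD}, if $p$ is positive somewhere, then it has exactly two zeros $s_1<s_2$, it is positive precisely between them, and $p'(s_2)<0$.
\end{lemma}
\begin{proof}
At such an equilibrium, \eqref{sysc}, \eqref{sysb} and \eqref{sysa} read $x_2=a(s)$, $x_1=b(s)$ and $p(s)=0$, respectively. For \eqref{LD}, the net power $P(i):=iV_{fc}(i)-\theta_1i^2$ is strictly concave, with $P(0^+)=0$ and $P(\infty)=-\infty$. Moreover,
$$p=d(b)-d(V_{fc}(a)),\qquad V_{fc}(a)-b=\frac{P(a)-\theta_2r^2}{a}.$$
Hence $p$ has the sign of $P(a)-\theta_2r^2$, which gives the two zeros. The zero $s_2$ corresponds to the lower current, where $P'>0$. There, $p'=-d'(b)P'(a)a'/a<0$.
\end{proof}

The next assumption replaces the knowledge of the curve.

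\begin{assumption}\label{ass2}
Two numbers $\alpha\le\beta$ in $\U$ are known such that $p(\alpha)\ge0\ge p(\beta)$.
\end{assumption}

We call $[\alpha,\beta]$ the {\em bracket}. It contains at least one zero of $p$. Some statements use the following additional conditions.
\begin{itemize}
\item[{\bf C1}] The function $p$ has only one zero $u^\star$ in $[\alpha,\beta]$. We then write $x^\star:=\bar x(u^\star)$.
\item[{\bf C2}] C1 holds, $\alpha<u^\star<\beta$, $d$ is continuously differentiable near $x_1^\star$, and $p'(u^\star)<0$.
\end{itemize}

\begin{remark}\label{rem1}
Under the constant input $s$, the steady-state output voltage is the zero of the strictly decreasing function $h\mapsto d((s+\theta_1\theta_2/s)h)-\theta_2h/s$, whose value at $r$ is $p(s)$. Thus Assumption \ref{ass2} says that the duty ratio $1-\alpha$ produces at least the desired voltage, and $1-\beta$ at most that voltage. The steady-state map need not be monotone in between. For the curve \eqref{LD}, Lemma \ref{lem1} shows that $p(\alpha)>0>p(\beta)$ implies C2, with $x^\star$ the low-current equilibrium.
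\end{remark}

The last lemma of this section holds for every controller, and it makes excitation assumptions unnecessary.

\begin{lemma}\label{lem2}
For every measurable input with values in $\U$, all solutions of \eqref{sys} are bounded. Moreover, there is no sequence $t_n\to\infty$ along which $x_2(t_n+\cdot)$ or $x_3(t_n+\cdot)$ tends to zero locally uniformly on $\R$.
\end{lemma}
\begin{proof}
For small $\epsilon>0$, the function
$$H:=\tfrac12(C_{fc}x_1^2+Lx_2^2+Cx_3^2)-\epsilon[x_1]_+x_2$$
is locally Lipschitz and radially unbounded. We have $x_1d(x_1)\le x_1d(0)$ for all $x_1$, and $0\le d(x_1)\le d(0)$ for $x_1>0$. By Young's inequality, for almost every $t$,
$$\dot H\le d(0)x_1-\frac{\epsilon}{2L}[x_1]_+^2-\Big(\theta_1-\frac{\epsilon}{C_{fc}}-\frac{\epsilon\theta_1^2}{L}\Big)x_2^2+\frac{\epsilon d(0)}{C_{fc}}|x_2|-\Big(\theta_2-\frac\epsilon L\Big)x_3^2 .$$
For small $\epsilon$ the right-hand side is negative outside a ball. Hence $x$ and $\dot x$ are bounded.

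Let $t_n\to\infty$. Along a subsequence, $x(t_n+\cdot)$ converges locally uniformly to a bounded continuous function $\xi:\R\to\R^3$. We pass to the limit in the integral form of \eqref{sys}. If $\xi_2\equiv0$, then $C\dot\xi_3=-\theta_2\xi_3$, and boundedness on $\R$ gives $\xi_3\equiv0$. Then \eqref{sysb} gives $\xi_1\equiv0$ and \eqref{sysa} gives $d(0)=0$, a contradiction. If $\xi_3\equiv0$, then \eqref{sysc} shows that the integral of $(ux_2)(t_n+\cdot)$ over every bounded interval tends to zero. Since $u\ge u_m>0$, there is no interval on which $\xi_2$ has a strict sign. So $\xi_2\equiv0$, which was just excluded.
\end{proof}

\section{Proposed PI-PBC: Known Resistances and Unknown Curve}
\label{sec3}
Define the signals
\begin{equation}\label{uF}
v:=x_1-\theta_1x_2,\qquad u_F:=\sat_{[\alpha,\beta]}\Big(\frac vr\Big),\qquad y:=\frac{\theta_2r}{u_F}\,x_3-rx_2 .
\end{equation}
The proposed controller is
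\begin{subequations}\label{pi}
\begin{align}
u&=\sat_{\U}(u_F-K_Py-K_Ix_c),\label{pia}\\
K_P\dot x_c&=u_F-u-K_Ix_c.\label{pib}
\end{align}
\end{subequations}
When \eqref{pia} is not saturated, \eqref{pib} is the integrator $\dot x_c=y$. The controller contains none of $d$, $C_{fc}$, $L$ and $C$.

Let $A(q):=a(\sat_{[\alpha,\beta]}(q/r))$. This function is bounded, Lipschitz and non-increasing. It satisfies $u_FA(v)=\theta_2r$, so that $y=A(v)x_3-rx_2$. Our storage function is
\begin{equation}\label{S}
S:=S_0+S_\alpha+S_\beta,\qquad S_\alpha:=\frac{C_{fc}}2[b(\alpha)-x_1]_+^2,\qquad S_\beta:=\frac{C_{fc}}2[x_1-b(\beta)]_+^2,
\end{equation}
$$S_0:=\frac C2\tilde x_3^2+\frac L2x_2^2+\frac L{\theta_1}\left(\int_0^{x_1-\theta_1x_2}A(q)\,\mathrm dq-\int_0^{x_1}A\big(q-\theta_1d(q)\big)\,\mathrm dq\right).$$

\begin{lemma}\label{lem3}
The function $S$ is continuously differentiable and radially unbounded. Under Assumption \ref{ass2}, for any input and with $w:=u-u_F$,
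\begin{equation}\label{pass}
\dot S\le-\theta_2\tilde x_3^2+wy .
\end{equation}
\end{lemma}
\begin{proof}
The integrals in $S_0$ grow at most linearly, while $S_\alpha+S_\beta$ grows quadratically in $x_1$. This gives radial unboundedness. The partial derivatives of $S_0$ are the continuous functions
\begin{equation}\label{grad}
\nabla_1S_0=\frac L{\theta_1}\big[A(x_1-\theta_1x_2)-A(x_1-\theta_1d(x_1))\big],\quad\nabla_2S_0=L[x_2-A(v)],\quad\nabla_3S_0=C\tilde x_3 .
\end{equation}
The first argument of $A$ in $\nabla_1S_0$ minus the second equals $\theta_1C_{fc}\dot x_1$. Since $A$ is non-increasing, $\nabla_1S_0\,\dot x_1\le0$. Next, write \eqref{sysb} and \eqref{sysc} as
\begin{subequations}\label{err}
\begin{align}
L\dot x_2&=(v-ru_F)-u_F\tilde x_3-wx_3,\label{erra}\\
C\dot x_3&=-\theta_2\tilde x_3+u_F[x_2-A(v)]+wx_2.\label{errb}
\end{align}
\end{subequations}
Multiply these equations by $x_2-A(v)$ and $\tilde x_3$, respectively, and add them. Since $v-ru_F=[v-r\beta]_+-[r\alpha-v]_+$, we obtain
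\begin{equation}\label{dS0}
\dot S_0\le-\theta_2\tilde x_3^2+wy+N_\alpha+N_\beta,
\end{equation}
where
$$N_\alpha:=(a(\alpha)-x_2)[r\alpha-v]_+,\qquad N_\beta:=(x_2-a(\beta))[v-r\beta]_+ .$$
For all real $z$ and $q$ we have $z[q-\theta_1z]_+\le z[q]_+$. Take $z=x_2-a(\beta)$ and $q=x_1-b(\beta)$, so that $q-\theta_1z=v-r\beta$. With \eqref{sysa} and the monotonicity of $d$, this gives
\begin{equation}\label{Nb}
N_\beta+\dot S_\beta\le(d(x_1)-a(\beta))[x_1-b(\beta)]_+\le p(\beta)[x_1-b(\beta)]_+ .
\end{equation}
Likewise, $z=a(\alpha)-x_2$ and $q=b(\alpha)-x_1$ give
\begin{equation}\label{Na}
N_\alpha+\dot S_\alpha\le(a(\alpha)-d(x_1))[b(\alpha)-x_1]_+\le-p(\alpha)[b(\alpha)-x_1]_+ .
\end{equation}
Adding \eqref{dS0}--\eqref{Na} proves \eqref{pass}.
\end{proof}

We write the closed loop \eqref{sys}, \eqref{uF}, \eqref{pi} as $\dot\chi=f(\chi)$, where $\chi:=(x,x_c)$ and $f$ is locally Lipschitz. Every point of
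$$\Lambda:=\{(\bar x(s),0)\;|\;s\in[\alpha,\beta],\ p(s)=0\}$$
is an equilibrium, since $u=u_F=s$ and $y=0$ there.

\begin{proposition}\label{pro1}
Let Assumption \ref{ass2} hold. For all $K_P,K_I>0$, the closed loop \eqref{sys}, \eqref{uF}, \eqref{pi} has the following properties.
\begin{enumerate}
\item[(i)] Every solution is bounded and converges to $\Lambda$. In particular, $x_3(t)\to r$.
\item[(ii)] Under C1, the equilibrium $\chi^\star:=(x^\star,0)$ is GAS.
\item[(iii)] Under C2, the Jacobian of $f$ at $\chi^\star$ is Hurwitz, so $\chi^\star$ is also LES.
\end{enumerate}
\end{proposition}
\begin{proof}
{\em Step 1: dissipation.} Let $u_c$ be the argument of the saturation in \eqref{pia}. From \eqref{pi},
$$K_Ix_c=-w-K_P\dot x_c,\qquad y=\dot x_c-(u_c-u)/K_P.$$
Also $w(u_c-u)\ge0$, because $u$ is the projection of $u_c$ onto $\U$ and $u_F\in\U$. Therefore
\begin{equation}\label{dpi}
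K_Ix_c\dot x_c+wy=-K_P\dot x_c^2-\frac{w(u_c-u)}{K_P}\le-K_P\dot x_c^2 .
\end{equation}
By Lemma \ref{lem3}, the function $W:=S+\frac12K_Ix_c^2$ is radially unbounded and satisfies
\begin{equation}\label{dW}
\dot W\le-\theta_2\tilde x_3^2-K_P\dot x_c^2 .
\end{equation}

{\em Step 2: a solution with $\tilde x_3\equiv0$ and $\dot x_c\equiv0$ on an interval is a point of $\Lambda$.} This step does not use Assumption \ref{ass2}. By \eqref{sysc}, $x_2=\theta_2r/u$, and hence $y=\theta_2r^2w/(uu_F)$. But \eqref{dpi} gives $wy\le0$. Thus $w=0$, and consequently $x_c=0$ and $x_2=A(v)$. Equation \eqref{erra} becomes $L\dot x_2=v-ru_F$. If $v\notin[r\alpha,r\beta]$ at some time, then $x_2=A(v)$ is constant near that time while $v-ru_F\ne0$, which is impossible. So $v=ru_F$ throughout. It follows that $x_2$, $u=\theta_2r/x_2$ and $x_1=ru+\theta_1x_2$ are constant, and Lemma \ref{lem1} proves the claim. LaSalle's invariance principle now gives (i).

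{\em Step 3: stability.} Under C1, every solution tends to $\chi^\star$, so \eqref{dW} gives $W(\chi)\ge W(\chi^\star)$ for all $\chi$. If equality holds, then $W$ is constant along the solution from $\chi$, and Step 2 gives $\chi=\chi^\star$. Hence $W-W(\chi^\star)$ is positive definite, which proves (ii).

{\em Step 4: linearization.} Under C2, neither saturation is active near $\chi^\star$. There $f$ is continuously differentiable, $N_\alpha=N_\beta=0$, and $W_0:=S_0+\frac12K_Ix_c^2$ is twice continuously differentiable and satisfies \eqref{dW}. Put
$$g:=-d'(x_1^\star)\ge0,\qquad\kappa:=-A'(ru^\star)=\frac{\theta_2}{(u^\star)^2},\qquad\Delta:=g(1-\theta_1\kappa)-\kappa .$$
From \eqref{abp}, $p'(u^\star)=-r\Delta$. Hence $\Delta>0$, and so $g>0$. By \eqref{grad}, $\nabla W_0(\chi^\star)=0$, and the Hessian of $W_0$ at $\chi^\star$ is block diagonal with blocks
$$L\begin{bmatrix}\kappa g&\kappa\\ \kappa&1-\theta_1\kappa\end{bmatrix},\qquad C,\qquad K_I .$$
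The first block has determinant $L^2\kappa\Delta$, so the Hessian is positive definite. Comparing second-order terms shows that the quadratic part of $W_0$ satisfies \eqref{dW} along the linearized system.

Consider a solution $(\tilde x,x_c)$ of that linear system with $\tilde x_3\equiv0$ and $\dot x_c=y\equiv0$. Let $\rho:=\kappa\tilde x_1+(1-\theta_1\kappa)\tilde x_2$ be the linearization of $x_2-A(v)$. As $y=x_2^\star\tilde x_3-r\rho$, we get $\rho=0$. Then \eqref{errb} gives $w=0$, hence $x_c=0$, and \eqref{erra} shows that $\tilde x_2$ is constant. Since $\rho=0$, $\tilde x_1$ is constant too, and \eqref{sysa} gives $\tilde x_2=-g\tilde x_1$. Thus $0=\rho=-\Delta\tilde x_1$, and the solution is zero. LaSalle's principle proves (iii).
\end{proof}

\begin{remark}
If the curve is known, one may take $\alpha=\beta=u^\star$ for any zero $u^\star\in\U$ of $p$. Then $y=x_2^\star x_3-rx_2$, and $S$ is the incremental energy up to a constant. While unsaturated, \eqref{pi} is then the controller of \cite[Proposition 1]{CIS} with a shifted integrator state. That design is thus the case of a bracket of zero width.
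\end{remark}

The next proposition shows that C1 is not a limitation of our particular design. We write $p_d$ for the function $p$ of the curve $d$.

\begin{proposition}\label{pro2}
Fix $r$ and the five parameters of \eqref{sys}. Let $\mathcal F$ be a family of curves satisfying Assumption \ref{ass1}. For each $d\in\mathcal F$, let $u_d$ be a zero at which $p_d$ changes sign from positive to negative. Suppose that $\{u_d\,|\,d\in\mathcal F\}=[\alpha,\beta]\subset\U$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is one controller $\dot\zeta=F(\zeta,x,i_{fc})$, $u=G(\zeta,x,i_{fc})$, of any order, such that for every $d\in\mathcal F$ the closed loop has a globally attractive equilibrium with $x=\bar x(u_d)$.
\item[(b)] For every $d\in\mathcal F$, $u_d$ is the only zero of $p_d$ in $[\alpha,\beta]$.
\item[(c)] For every $d\in\mathcal F$ and all $K_P,K_I>0$, the controller \eqref{uF}, \eqref{pi} makes $(\bar x(u_d),0)$ GAS.
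\end{enumerate}
\end{proposition}
\begin{proof}
Under (b), the sign change gives $p_d(\alpha)\ge0\ge p_d(\beta)$, so (c) follows from Proposition \ref{pro1}. Clearly (c) implies (a). Assume (a), and let $p_d(s)=0$ with $s\in[\alpha,\beta]$. Then $s=u_{d_0}$ for some $d_0\in\mathcal F$, and the loop with the curve $d_0$ has an equilibrium $(\bar x(s),\bar\zeta)$. Both curves take the value $a(s)$ at $b(s)$, so this point is also an equilibrium of the loop with the curve $d$. Global attractivity forces $\bar x(s)=\bar x(u_d)$, that is, $s=u_d$.
\end{proof}

\section{Estimation of the Resistances and Adaptive PI-PBC}
\label{sec4}
We now remove the knowledge of $\theta$. We write $\tilde\theta:=\hat\theta-\theta$ for the estimation error.

\subsection{Proposed estimators}
Equations \eqref{sysb} and \eqref{sysc} have the form $\ell_j\dot q_j+\theta_jq_j=m_j$, $j=1,2$, with
$$(q_1,m_1,\ell_1):=(x_2,\;x_1-ux_3,\;L),\qquad(q_2,m_2,\ell_2):=(x_3,\;ux_2,\;C).$$
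If $L$ and $C$ are known, we use the I\&I estimator of \cite[Proposition 2]{CIS},
\begin{equation}\label{E1}
\dot z_j=k_jq_j(m_j-\hat\theta_jq_j),\qquad\hat\theta_j=z_j-\tfrac12k_j\ell_jq_j^2 .
\end{equation}
Otherwise, we use a standard filtered gradient estimator \cite{SAS},
\begin{equation}\label{E2}
\begin{gathered}
\dot\psi_j=\phi_j:=\lambda(q_j-\psi_j),\qquad\dot\mu_j=\lambda(m_j-\mu_j),\qquad e_j:=\mu_j-\hat\theta_j\psi_j-\hat\ell_j\phi_j,\\
\dot{\hat\theta}_j=k_j\psi_je_j,\qquad\dot{\hat\ell}_j=k_j\phi_je_j .
\end{gathered}
\end{equation}
We shall not need $\hat\ell_j$ to converge to $\ell_j$.

\begin{proposition}\label{pro3}
Let $k_1,k_2,\lambda>0$. For every measurable input with values in $\U$ and all initial conditions, each of the estimators \eqref{E1} and \eqref{E2} has bounded states and bounded $\dot{\hat\theta}$, and $\hat\theta(t)\to\theta$.
\end{proposition}
\begin{proof}
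We omit the index $j$. By Lemma \ref{lem2}, $q$, $\dot q$ and $m$ are bounded. For \eqref{E1}, differentiation gives
\begin{equation}\label{tth}
\dot{\tilde\theta}=-kq^2\tilde\theta .
\end{equation}
If $q$ were square integrable, it would tend to zero by Barbalat's lemma, contrary to Lemma \ref{lem2}. Hence $\tilde\theta\to0$.

For \eqref{E2}, the signals $\psi$, $\phi$, $\dot\phi$ and $\mu$ are bounded. The signal $\nu:=\mu-\theta\psi-\ell\phi$ satisfies $\dot\nu=-\lambda\nu$. With $\tilde\ell:=\hat\ell-\ell$ we have $e=\nu-\tilde\theta\psi-\tilde\ell\phi$, and therefore
$$\frac{\mathrm d}{\mathrm dt}\left(\frac{\tilde\theta^2+\tilde\ell^2}{2k}+\frac{\nu^2}{4\lambda}\right)=-\frac{e^2}2-\frac{(e-\nu)^2}2 .$$
Thus the estimates and $\dot e$ are bounded and $e$ is square integrable, so $e\to0$. Consequently $\dot{\tilde\theta}$, $\dot{\tilde\ell}$ and $\tilde\theta\psi+\tilde\ell\dot\psi$ tend to zero.

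Suppose that $\tilde\theta(t_n)\to\theta_\infty\ne0$ for some $t_n\to\infty$. Along a subsequence, $(\tilde\theta,\tilde\ell,q,\psi)(t_n+\cdot)$ converges locally uniformly to $(\theta_\infty,\ell_\infty,\bar q,\bar\psi)$. The first two entries are constant, the last two are bounded on $\R$, and
$$\dot{\bar\psi}=\lambda(\bar q-\bar\psi),\qquad\theta_\infty\bar\psi+\ell_\infty\dot{\bar\psi}=0 .$$
Whether or not $\ell_\infty=0$, the only solution of the second equation that is bounded on $\R$ is zero. Hence $\bar q\equiv0$, contrary to Lemma \ref{lem2}.
\end{proof}

\subsection{Adaptive PI-PBC}
Since \eqref{dW} is not strict and $\Lambda$ may contain many points, we need a perturbation lemma. It is a variant of a known argument on Lyapunov functions and chain recurrence \cite[Proposition 6.4]{BEN}, and we prove it in full. Given a compact set $K$ and $\delta\in(0,1]$, a {\em $\delta$-solution} is an absolutely continuous curve on an interval with $\dist(\chi,K)\le\delta$ and, almost everywhere, $|\dot\chi-f(\chi)|\le\delta$.

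\begin{lemma}\label{lem4}
Let $V$ be continuously differentiable, and suppose that
\begin{itemize}
\item[{\bf H1}] $\nabla V^\top f\le0$ on $K$;
\item[{\bf H2}] every solution $\chi:[0,1]\to K$ of $\dot\chi=f(\chi)$ along which $V$ is constant starts in $\Lambda$;
\item[{\bf H3}] the set $V(\Lambda)$ has empty interior.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is $\delta$ such that $V(\chi(t'))\le V(\chi(t))+\eta$ for all $\delta$-solutions and all $t\le t'$.
\item[(ii)] For every open set $O\supset\Lambda$ there are $\delta$ and $N$ such that, for every $\delta$-solution, the times at which $\chi\notin O$ are covered by $N$ intervals of length two.
\end{enumerate}
In particular, if for every $\delta$ a curve is a $\delta$-solution from some time on, then it converges to $\Lambda$.
\end{lemma}
\begin{proof}
By the Arzel\`a--Ascoli theorem, any sequence of $\delta_n$-solutions on $[0,1]$ with $\delta_n\to0$ has a subsequence that converges uniformly to a solution of $\dot\chi=f(\chi)$ in $K$.

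Suppose that (i) fails. Then there are $\delta_n$-solutions with $\delta_n\to0$, and times $t_n<t_n'$, such that $V(\chi_n(t_n'))>V(\chi_n(t_n))+\eta$. We may assume that $V(\chi_n(t_n))\to\omega$. By H3, choose $c\in(\omega,\omega+\eta)$ outside $V(\Lambda)$. For large $n$, let $\tau_n$ be the last time in $[t_n,t_n']$ at which $V(\chi_n)=c$. By H1, the derivative of $V(\chi_n)$ has an upper bound that tends to zero with $n$, so $t_n'-\tau_n\to\infty$. A limit of $\chi_n(\tau_n+\cdot)$ on $[0,1]$ starts at the level $V=c$ and satisfies $V\ge c$. By H1, $V$ is constant along it. Then H2 gives $c\in V(\Lambda)$, a contradiction.

For (ii), there are $\eta>0$ and $\delta$ such that every $\delta$-solution on $[0,1]$ with $\chi(0)\notin O$ satisfies $V(\chi(1))\le V(\chi(0))-2\eta$. Otherwise a limit solution would start outside $O$ and keep $V$ constant, contrary to H2. Reduce $\delta$ so that (i) holds for this $\eta$. Then $\chi(t)\notin O$ implies $V(\chi(t'))\le V(\chi(t))-\eta$ for all $t'\ge t+1$. Since $V$ is bounded on the unit neighborhood of $K$, there is a uniform bound $N$ on the number of such times $t$ that are mutually at least one apart. A maximal collection of them gives the cover. Finally, a set of times covered in this way is bounded, which proves the last claim.
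\end{proof}

The adaptive controller is \eqref{pi}, with \eqref{uF} replaced by
\begin{equation}\label{ada}
\hat v:=x_1-\hat\theta_1x_2,\qquad u_F=\sat_{[\alpha,\beta]}\Big(\frac{\hat v}r\Big),\qquad y=\frac{\hat\theta_2r}{u_F}\,x_3-rx_2 .
\end{equation}
It is defined for every $\hat\theta\in\R^2$, and no equilibrium equation is solved on-line. We can now state the main result.

\begin{proposition}\label{pro4}
Let Assumptions \ref{ass1} and \ref{ass2} hold, with $d$, $\theta$ and $C_{fc}$ unknown. Consider \eqref{sys} in closed loop with \eqref{pi}, \eqref{ada} and one of the estimators \eqref{E1}, \eqref{E2}, with arbitrary positive gains.
\begin{enumerate}
\item[(i)] With either estimator and for all initial conditions, $u(t)\in\U$, all signals are bounded, $\hat\theta\to\theta$, and $(x,x_c)$ converges to $\Lambda$. In particular,
$$\lim_{t\to\infty}x_3(t)=x_3^\star .$$
\item[(ii)] With \eqref{E1} and under C1, the equilibrium $(x,x_c,\hat\theta)=(x^\star,0,\theta)$ is GAS.
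\item[(iii)] With \eqref{E1} and under C2, it is also LES, so every solution converges exponentially.
\end{enumerate}
\end{proposition}
\begin{proof}
The closed loop is locally Lipschitz, and $u\in\U$ by construction. By \eqref{pib}, $x_c$ is the state of a stable filter with a bounded input. The bounds in Lemma \ref{lem2} and Proposition \ref{pro3} apply on the maximal interval of existence. Hence all solutions are global and bounded, and $\tilde\theta\to0$. The controller is locally Lipschitz in $\hat\theta$, so on bounded sets
\begin{equation}\label{pert}
|\dot\chi-f(\chi)|\le M|\tilde\theta|
\end{equation}
for some constant $M$.

We apply Lemma \ref{lem4} with $V=W$. For every compact set $K$, H1 and H2 follow from Steps 1 and 2 in the proof of Proposition \ref{pro1}. To check H3, let $s\in[\alpha,\beta]$ be a zero of $p$. By \eqref{grad}, $\nabla S_0(\bar x(s))=0$. If $b(s)>b(\beta)$, then $p(\beta)\le0$ gives
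$$a(s)=d(b(s))\le d(b(\beta))\le a(\beta).$$
This forces $s=\beta$, a contradiction. Hence $b(s)\le b(\beta)$ and $\nabla S_\beta(\bar x(s))=0$. In the same way, $p(\alpha)\ge0$ gives $\nabla S_\alpha(\bar x(s))=0$. So $W(\Lambda)$ consists of critical values of $s\mapsto W(\bar x(s),0)$, a continuously differentiable function of one variable. By Sard's theorem it has measure zero, which gives H3. Taking for $K$ a ball that contains the trajectory, \eqref{pert} and Lemma \ref{lem4} prove (i).

For (ii), only stability remains to be shown. Recall that $W-W(\chi^\star)$ is positive definite and radially unbounded. Take $K=\{W\le W(\chi^\star)+1\}$, any $\eta\in(0,\frac12)$, and $\delta$ from Lemma \ref{lem4}(i). By \eqref{tth}, $|\tilde\theta|$ is non-increasing. Hence, if $|\tilde\theta(0)|$ is small enough, $\chi$ is a $\delta$-solution as long as it stays in $K$. If also $W(\chi(0))\le W(\chi^\star)+\eta$, then $\chi$ cannot leave $K$, and $W(\chi(t))\le W(\chi^\star)+2\eta$ for all $t\ge0$. This proves stability.

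For (iii), the Jacobian in the coordinates $(\chi,\tilde\theta)$ is block triangular. Its diagonal blocks are the Hurwitz matrix of Proposition \ref{pro1}(iii) and the negative numbers $-k_1(x_2^\star)^2$ and $-k_2r^2$.
\end{proof}

\subsection{Adaptation of the bracket}
For a setpoint in the boost range, that is, not below the voltage produced by the smallest duty ratio, $\beta=u_M$ is always a valid choice. The prior information in Assumption \ref{ass2} is then the number $\alpha$. It can be replaced by a search that slows down as it proceeds, an idea from universal adaptive control \cite{MAR}. Let
\begin{equation}\label{search}
\alpha(\sigma)=u_m+(\beta-u_m)\sin^2\sqrt\sigma,\qquad\dot\sigma=k_3[r\alpha(\sigma)-\hat v]_+,\qquad\sigma(0)\ge0 .
\end{equation}

\begin{proposition}\label{pro5}
Let $\beta\in\U$ satisfy $p(\beta)\le0$. Suppose that the setpoint is strictly feasible, that is, $p(s_0)>0$ for some unknown $s_0\in[u_m,\beta]$. Consider \eqref{sys} in closed loop with \eqref{pi}, \eqref{ada}, \eqref{search} and either estimator. For all positive gains and all initial conditions with $\sigma(0)\ge0$, all signals are bounded, $u(t)\in\U$, and $x$ converges to the set of assignable equilibria. In particular, $x_3(t)\to x_3^\star$.
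\end{proposition}
\begin{proof}
The function $\alpha(\sigma)$ is Lipschitz, with values in $[u_m,\beta]$. As before, the solution is global, all signals except possibly $\sigma$ are bounded, and $\tilde\theta\to0$. In particular $0\le\dot\sigma\le B$ for some $B$.

Suppose that $\sigma\to\infty$. Choose $\sigma_n\to\infty$ with $\alpha(\sigma_n)=s_0$. Let $T_n$ be a time interval during which $\sigma$ goes from $\sigma_n$ to $\sigma_n+\sigma_n^{1/4}$. The initial times of these intervals tend to infinity. Since $|\alpha'(\sigma)|\le1/(2\sqrt\sigma)$, we have $|\alpha-s_0|\le\sigma_n^{-1/4}$ on $T_n$.

Let $f$, $W$ and $\Lambda$ refer to the fixed bracket $[s_0,\beta]$, and let $K$ be a ball that contains the trajectory of $\chi$. Then H1--H3 hold, as in Proposition \ref{pro4}. The controller is locally Lipschitz in $(\alpha,\hat\theta)$, so $\chi$ is a $\delta_n$-solution on $T_n$ with $\delta_n\to0$. Because $p(s_0)>0$, there is $c>0$ such that $O:=\{\chi\,|\,v>rs_0+c\}$ contains $\Lambda$. For large $n$, we have $\dot\sigma=0$ at all times of $T_n$ at which $\chi\in O$. Lemma \ref{lem4}(ii) then gives $\sigma_n^{1/4}\le2NB$ for all large $n$, a contradiction.

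Hence $\sigma$ converges, and $\alpha\to\alpha_\infty$. As $\dot x$ and $\dot{\hat\theta}$ are bounded, $\dot\sigma$ is Lipschitz in time, and Barbalat's lemma gives $\dot\sigma\to0$. So $\chi$ approaches the compact set $K':=K\cap\{v\ge r\alpha_\infty\}$.

Now let $f$, $W$ and $\Lambda$ refer to the interval $[\alpha_\infty,\beta]$. We do not know the sign of $p(\alpha_\infty)$, so we use $V:=W-S_\alpha$. On $K'$ we have $N_\alpha=0$. Thus \eqref{dS0}, \eqref{Nb} and \eqref{dpi} show that $V$ satisfies \eqref{dW} on $K'$. This gives H1 and, with Step 2 of Proposition \ref{pro1}, H2. The proof of H3 applies to $V$, since only $p(\beta)\le0$ is needed for $\nabla V$ to vanish on $\Lambda$. By Lemma \ref{lem4}, applied with $K'$, $\chi$ converges to $\Lambda$.
\end{proof}

\begin{remark}
With $\beta=u_M$ and the estimator \eqref{E2}, this controller uses only $x$, the setpoint and the duty ratio limits. Proposition \ref{pro5} does not assert that the low-current equilibrium is the one reached. Proposition \ref{pro2} shows the obstruction to such a guarantee when the curve is entirely unknown.
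\end{remark}

\section{Numerical Example}
\label{sec5}
We evaluate the assumptions on the data of \cite[Table I]{CIS}. The values below are rounded evaluations of \eqref{LD} and \eqref{abp}; no simulations are reported. The data are $R_p=0.1\,\Omega$, $R_L=4.608\,\Omega$ and
$$(c_1,\dots,c_5)=(39.3543,\ 2.5825,\ 0.1808,\ 0.0046,\ 1.2610).$$
We take $r=40$\,V and $[\alpha,\beta]=[0.5,0.95]\subset\U$.

\subsection{Uncertainty in the curve}
For a strictly decreasing curve, $p(s)$ has the sign of $V_{fc}(a(s))-b(s)$. At the nominal load, Assumption \ref{ass2} therefore reads
$$V_{fc}(17.36\,\mathrm A)\ge21.74\,\mathrm V,\qquad V_{fc}(9.14\,\mathrm A)\le38.91\,\mathrm V .$$
Every strictly decreasing curve that satisfies Assumption \ref{ass1} and these two inequalities is regulated by the same controller. The fitted curve takes the values $27.48$\,V and $30.67$\,V, which leaves margins of about $5.7$\,V and $8.2$\,V.

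\subsection{Uncertainty in the load}
For the fitted curve, the decreasing function $V_{fc}(i)-R_pi$ equals $37.8$\,V at $1$\,A and $20.3$\,V at $31$\,A. Since $r\beta=38$\,V and $r\alpha=20$\,V, we have $p(\alpha)>0>p(\beta)$ whenever $a(\alpha)\le31$\,A and $a(\beta)\ge1$\,A. This covers every $R_L\in[2.6,42]\,\Omega$. By Remark \ref{rem1} and Proposition \ref{pro4}, the adaptive PI-PBC with the estimator \eqref{E1} makes the low-current equilibrium GAS and LES for each load in this range and all positive gains.

\section{Concluding Remarks}
\label{sec6}
We have shown that the PI-PBC of a fuel cell/boost converter system can be redesigned so that it needs no model of the polarization curve. Given a bracket for the setpoint, regulation is exact and global for all gains, under saturation and with unknown resistances. With known $L$ and $C$, we obtained GAS when the bracket contains a single equilibrium, and LES when that equilibrium is also nondegenerate. With unknown $L$ and $C$, or with an adapted bracket, we proved convergence only. All results concern the averaged model with a static curve and constant parameters. Discontinuous conduction, internal dynamics of the cell and experimental validation remain to be studied.

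\end{document}
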